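# A short proof of exponential rates for the kernel density estimator under negative association

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Jabbari Nooghabi's pointwise and uniform exponential bounds for the centered kernel density estimator, with their original constants and no added hypothesis. Both are deduced from finite-sample inequalities for negatively associated variables with a common continuous distribution function and a right-continuous kernel of bounded variation. One estimate for Bernoulli variables is integrated against the variation of the kernel for the pointwise bound, and against the marginal law for the uniform bound. There are no blocks, approximation to independence or covering. A separate elementary argument recovers the printed pointwise constant when the original block length does not tend to infinity. Two examples close the paper.

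*AMS Subject Classification:* 62G07; 62G20; 60E15

*Keywords:* Bounded variation; Empirical distribution function; Exponential rates; Kernel estimation; Negative association.

## 1. Introduction

Exponential bounds for kernel density estimators from independent samples go back to Nadaraya [12] and Schuster [13], who used integration by parts to pass to the empirical distribution function. Henriques and Oliveira [5] obtained exponential rates for associated samples.

For negative association, studied by Joag-Dev and Proschan [9], such rates are the main results of Jabbari Nooghabi [7, Theorems 4.1 and 4.2]. They concern stationary samples with a bounded continuous density, under conditions on the bandwidth and the covariances. The proof takes eight lemmas. It splits the kernel into monotone parts, cuts each sum into odd blocks, even blocks and a remainder, and compares the blocks with independent ones through covariance inequalities. A Lipschitz covering then gives uniformity on intervals.

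Several other works are close to this problem. Hoeffding's inequality [6] is known to survive negative dependence; see Dubhashi and Ranjan [4], Amini and Bozorgnia [1] and Shao [14]. Kheyri et al. [10] study exponential rates on compact sets under negative superadditive dependence; we have not seen their proofs. Recently, Ba et al. [2] obtained an almost sure rate on the whole line, for smooth densities and a dependence class containing negative association. They use a Bernstein inequality for dependent variables and a quantile grid taken from Yang [15].

These tools already suggest a way to shorten [7]: apply a dependent Hoeffding inequality to each monotone part of the kernel, and then discretize. The proof below also dispenses with the splitting, the grid and the imported inequality. Its core is Lemmas 3.1 and 3.2 and the identity (4.3), each proved in a few lines. The ingredients are classical. The identity is that of [12, 13], and the Bernoulli estimate and the use of Jensen's inequality on mixtures come from [6]. The monotonicity observation in Lemma 3.2 is familiar from Esseen's smoothing lemma. Our contribution is to combine them into a direct proof. It also shows that the uniform theorem of [7] needs neither the covariance condition nor the Lipschitz condition.

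Section 2 fixes the notation and records two standard facts needed for one boundary case. Section 3 treats the empirical distribution function. The theorems are proved in Section 4, under the same numbers as in [7], and Section 5 gives examples.

## 2. Definitions, assumptions and two lemmas

Let $\{X_n, n\ge1\}$ be random variables with a common distribution function $F$.

**Definition 2.1:** The sequence is *negatively associated* (NA) if
$$\operatorname{Cov}\big(g_1(X_i,\ i\in A),\ g_2(X_j,\ j\in B)\big)\le0$$
for all disjoint finite sets $A,B$ and all coordinatewise nondecreasing $g_1,g_2$ for which the covariance exists. Changing both signs gives the same inequality for two nonincreasing functions.

**Definition 2.2:** For a probability density $K$ and positive bandwidths $h_n\to0$, put
$$\hat f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad Z_n(x)=\hat f_n(x)-E\hat f_n(x),$$
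$$F_n(t)=\frac1n\sum_{j=1}^n\mathbf 1\{X_j\le t\},\qquad \Delta_n(t)=F_n(t)-F(t).$$

The standing assumptions of [7] are the following.

**A1.** The sequence is strictly stationary and NA, and $F$ has a continuous density $f\le M_0<\infty$.

**A2.** $K=K_1-K_2$, where $K_1,K_2$ are bounded and nondecreasing and have integrable derivatives.

Most of the argument needs only a weaker assumption.

**A0.** The sequence is NA, $F$ is continuous, and $K$ is right-continuous with finite total variation $V$.

**Remark 1.** **A1** and **A2** imply **A0**. If the derivatives in **A2** are meant only almost everywhere, replace $K$ by its right-continuous version. This changes $K$ at countably many points at most, so for each fixed $x$ it leaves $\hat f_n(x)$ almost surely unchanged. It does not change a Lipschitz kernel, which is what [7] assumes for the uniform bound.

Under **A0**, $K$ has a limit at $-\infty$, and this limit is zero by integrability. Hence there is a finite signed measure $\nu$ such that
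$$K(v)=\nu\big((-\infty,v]\big),\qquad |\nu|(\mathbb R)=V>0. \tag{2.1}$$
In particular, $0\le K\le V$.

The next two lemmas are used only in the boundary case of Theorem 4.1.

**Lemma 2.1** (Joag-Dev [8]). Pairwise uncorrelated NA variables $U_1,U_2,\dots$ are independent.

**Proof.** We use a device that goes back to Lebowitz [11]. For $i\ne j$, Hoeffding's covariance identity reads
$$0=\operatorname{Cov}(U_i,U_j)=\iint\operatorname{Cov}\big(\mathbf 1\{U_i>s\},\mathbf 1\{U_j>t\}\big)\,ds\,dt.$$
The integrand is nonpositive and right-continuous, so it vanishes everywhere. Let $I_j=\mathbf 1\{U_j>t_j\}$, with arbitrary $t_j$. Both $\prod_{j<k}I_j$ and $\sum_{j<k}I_j-\prod_{j<k}I_j$ are nondecreasing functions of $U_1,\dots,U_{k-1}$. Thus
$$0=\sum_{j<k}\operatorname{Cov}(I_j,I_k)\le\operatorname{Cov}\Big(\prod_{j<k}I_j,\ I_k\Big)\le0.$$
By induction, $E\prod_{j\le k}I_j=\prod_{j\le k}EI_j$ for all $k$, which is independence. □

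**Lemma 2.2** (Bernstein's inequality; see [3, Section 2.8]). Let $\xi_1,\dots,\xi_k$ be independent and centered, with $|\xi_j|\le L$ and $\sum_jE\xi_j^2\le v$. Then, for $y>0$,
$$P\Big(\Big|\sum_j\xi_j\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2v+2Ly/3}\Big).$$

## 3. Preliminary results

The first lemma controls every average of $|\Delta_n|$, and the second controls its supremum.

**Lemma 3.1.** Under **A0**, for every Borel probability measure $\mu$ on $\mathbb R$ and every $\delta>0$,
$$P\Big(\int|\Delta_n|\,d\mu>\delta\Big)\le2e^{-2n\delta^2}.$$

**Proof.** Fix $s,t\in\mathbb R$ and put $q=F(t)$. The function $y\mapsto e^{s(\mathbf 1\{y\le t\}-q)}$ is positive and monotone. Definition 2.1 therefore lets us detach one factor at a time:
$$Ee^{sn\Delta_n(t)}\le\prod_{j=1}^nEe^{s(\mathbf 1\{X_j\le t\}-q)}=e^{n\psi(s)},\qquad\psi(s)=\log(1-q+qe^s)-qs.$$
Here $\psi(0)=\psi'(0)=0$ and $\psi''=r(1-r)\le1/4$, where $r=qe^s/(1-q+qe^s)$. So $\psi(s)\le s^2/8$. For $s>0$, the inequalities of Markov and Jensen give
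$$P\Big(\int|\Delta_n|\,d\mu>\delta\Big)\le e^{-sn\delta}\int E\big(e^{sn\Delta_n(t)}+e^{-sn\Delta_n(t)}\big)\,\mu(dt)\le2e^{-sn\delta+ns^2/8}.$$
Take $s=4\delta$. □

**Lemma 3.2.** Under **A0**, for every $\delta>0$,
$$P\Big(\sup_t|\Delta_n(t)|>2\delta\Big)\le\frac2\delta\,e^{-2n\delta^2}.$$

**Proof.** If $\Delta_n(t_0)>2\delta$, then $F(t_0)<1-2\delta$, so some $t_1>t_0$ has $F(t_1)=F(t_0)+\delta$. On $[t_0,t_1]$ we have $\Delta_n\ge F_n(t_0)-F(t_1)>\delta$. Likewise, if $\Delta_n(t_0)<-2\delta$, some $t_1<t_0$ has $F(t_1)=F(t_0)-\delta$, and $\Delta_n<-\delta$ on $[t_1,t_0]$. Therefore
$$\delta\,\mathbf 1\Big\{\sup_t|\Delta_n(t)|>2\delta\Big\}\le\int\mathbf 1\{|\Delta_n(t)|>\delta\}\,dF(t).$$
Take expectations, and apply Lemma 3.1 with $\mu$ the point mass at $t$. □

## 4. Main results

One identity transfers both lemmas to the kernel estimator.

**Proposition 4.1.** Under **A0**, for all $n\ge1$, $\varepsilon>0$ and $x\in\mathbb R$,
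$$P\big(|Z_n(x)|>\varepsilon\big)\le2\exp\Big(-\frac{2\varepsilon^2nh_n^2}{V^2}\Big), \tag{4.1}$$
$$P\Big(\sup_{y\in\mathbb R}|Z_n(y)|>\varepsilon\Big)\le\frac{4V}{\varepsilon h_n}\exp\Big(-\frac{\varepsilon^2nh_n^2}{2V^2}\Big). \tag{4.2}$$

**Proof.** By (2.1), $K((x-X_j)/h_n)=\int\mathbf 1\{X_j\le x-h_nu\}\,\nu(du)$. Averaging over $j$ and centering gives
$$h_nZ_n(x)=\int\Delta_n(x-h_nu)\,\nu(du). \tag{4.3}$$
Let $\mu_x$ be the image of the probability measure $|\nu|/V$ under $u\mapsto x-h_nu$. Then
$$\frac{h_n}V|Z_n(x)|\le\int|\Delta_n|\,d\mu_x\le\sup_t|\Delta_n(t)|.$$
Lemma 3.1 with $\delta=\varepsilon h_n/V$ gives (4.1), and Lemma 3.2 with $\delta=\varepsilon h_n/(2V)$ gives (4.2). The suprema are measurable by right-continuity. □

We now deduce the theorems of [7]. They involve positive integers $p_n$, which are block lengths there and only parameters here, and the conditions
$$\frac{nh_n^2}{p_n}\longrightarrow\infty, \tag{4.4}$$
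$$-\frac{nh_n^2}{p_n^2}\exp\Big(\frac{nh_n}{p_n}\Big)\sum_{j\ge p_n+2}\operatorname{Cov}(X_1,X_j)\le C_1<\infty. \tag{4.5}$$
The constants in [7] are
$$C=\min(\|K_1\|_\infty,\|K_2\|_\infty),\qquad D=2\Big[2+M_1C_1\Big(\Big(\int K_1'\Big)^2+\Big(\int K_2'\Big)^2\Big)\Big],$$
with $M_1=2\max(2/\pi^2,45M_0)$. A density on $\mathbb R$ cannot be monotone, so $C>0$. The covariances are nonpositive, so $C_1\ge0$ and $D\ge4$. We prove both theorems for **arbitrary** constants $C>0$ and $D\ge4$, and without the upper restriction on $\varepsilon$ imposed in [7].

**Theorem 4.1.** Assume **A1**, **A2**, (4.4) and (4.5). For every $\varepsilon>0$, all sufficiently large $n$ and all $x\in\mathbb R$,
$$P\big(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\big)\le D\exp\Big(-\frac{\varepsilon^2nh_n^2}{144\,Cp_n}\Big). \tag{4.6}$$

**Proof.** Inequality (4.1) implies (4.6) whenever
$$288\,Cp_n\ge V^2. \tag{4.7}$$
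This finishes the proof if (4.7) holds for all large $n$, in particular if $p_n\to\infty$.

*Boundary case.* Suppose (4.7) fails infinitely often. Then there is an integer $m$ such that $p_n+2\le m$ along a subsequence. Along it, (4.4) and (4.5) give, for each $j\ge m$,
$$0\le-\operatorname{Cov}(X_1,X_j)\le\frac{C_1m^2}{nh_n^2}\longrightarrow0.$$
By stationarity and Lemma 2.1, the variables whose indices lie in any one residue class modulo $m$ are independent.

The variables $Y_j=K((x-X_j)/h_n)$ satisfy $0\le Y_j\le V$ and $EY_j^2\le V\,EY_j\le VM_0h_n$. Split $nh_nZ_n(x)=\sum_{j\le n}(Y_j-EY_j)$ into the $m$ residue classes. Apply Lemma 2.2 to each, with $L=V$, $v=nVM_0h_n$ and $y=nh_n\varepsilon/m$. For every $n$ and $x$ this yields
$$P\big(|Z_n(x)|>\varepsilon\big)\le2m\,e^{-cnh_n},\qquad c=\frac{\varepsilon^2}{2Vm(mM_0+\varepsilon/3)}.$$
Since $nh_n\to\infty$ and $nh_n^2/p_n=o(nh_n)$, (4.6) follows for all large $n$. □

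**Theorem 4.2.** Assume **A0** and $p_n=nh_n^3\to\infty$. For every $\varepsilon>0$, every $a<b$ and all sufficiently large $n$,
$$P\Big(\sup_{x\in[a,b]}|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\Big)\le D\,\frac{b-a}2\,h_n^{-3}\exp\Big(-\frac{\varepsilon^2}{576\,Ch_n}\Big). \tag{4.8}$$

**Proof.** For large $n$, (4.7) holds and $h_n^2\le\varepsilon(b-a)/(2V)$. Then
$$\frac{nh_n^2}{2V^2}=\frac{p_n}{2V^2h_n}\ge\frac1{576\,Ch_n},\qquad\frac{4V}{\varepsilon h_n}\le2(b-a)h_n^{-3}\le D\,\frac{b-a}2\,h_n^{-3}.$$
So (4.2) implies (4.8). □

**Remark 2.** The statement of [7, Theorem 4.1] differs from its proof in three places. Our argument covers both readings of each.

(i) The printed event has an extra factor $1/n$ in front of $|Z_n(x)|$. That event is contained in the one bounded in (4.6).

(ii) Condition (4.5) is printed with covariances but used with their cube roots. We use it only to get $C_1\ge0$ and to show that certain covariances vanish. Either version gives both.

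(iii) The computation in [7] leads to $C^*=\max(\|K_1\|_\infty^2,\|K_2\|_\infty^2)$ in place of the printed $C$. Since $V\le2\|K_1\|_\infty+2\|K_2\|_\infty\le4\sqrt{C^*}$, condition (4.7) always holds for $C^*$. With that constant, (4.6) follows from (4.1) for every $n$. The boundary case and Lemmas 2.1 and 2.2 thus serve only to reach the constant as printed.

## 5. Two examples

Proposition 4.1 places no condition on the decay of the covariances. We illustrate this with a slowly decaying structure and with an almost sure rate.

**Example 5.1.** Let the sequence be stationary and Gaussian with unit variance and $\operatorname{Cov}(X_1,X_{1+k})=-c_0k^{-\gamma}$ for $k\ge1$, where $\gamma>1$ and $0<2c_0\sum_{k\ge1}k^{-\gamma}\le1$. Such a sequence exists because the corresponding spectral density is nonnegative. It is NA, as are all Gaussian families with nonpositive correlations [9]. Let $K$ be as in **A0** and $h_n=n^{-\beta}$, with $0<\beta<1/2$.

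If (4.4) holds, then eventually $nh_n/p_n\ge n^\beta$ and $p_n+1\le n$. The left side of (4.5) is then at least $c_0n^{-1-\gamma}e^{n^\beta}$, which tends to infinity. So no choice of $p_n$ meets the hypotheses of [7]. Nevertheless, (4.2) gives
$$P\Big(\sup_{x\in\mathbb R}|Z_n(x)|>\varepsilon\Big)\le\frac{4Vn^\beta}{\varepsilon}\exp\Big(-\frac{\varepsilon^2n^{1-2\beta}}{2V^2}\Big).$$

**Example 5.2.** Under **A0**, take $\varepsilon=2V\sqrt{\log n/(nh_n^2)}$ in (4.2), for $n\ge2$. The bound becomes $2n^{-3/2}(\log n)^{-1/2}$, which is summable. By the Borel–Cantelli lemma,
$$\sup_{x\in\mathbb R}|\hat f_n(x)-E\hat f_n(x)|=O\Big(\sqrt{\frac{\log n}{nh_n^2}}\Big)\quad\text{almost surely.}$$
For NA samples, this recovers the stochastic term of the rate in [2, Theorem 2].
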